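# What One Cross-Section Reveals about a Nonparametric Regression with Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which structural effects can be estimated consistently from one cross-section when unobserved common shocks enter the outcome nonseparably and affect individuals in unrestricted ways. The regressor is a known, bounded, scalar function of observed characteristics and an observed common shock. The characteristics have a known law. Given the unobserved shocks, the observed shock has a density with respect to a known measure.

For square-integrable families of polynomial or analytic response curves, the answer depends on one invariant: the local algebraic degree of the regressor over factor models with square-summable factors and loadings. Where the degree is $q$, the estimable averages are exactly those that use the curves only at $q$ specified points, counted with multiplicity. Degree one leaves only averages of realized outcomes. Infinite degree makes the whole realized structural function estimable.

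Without analyticity, we obtain a necessary and sufficient overlap condition for average counterfactual outcomes. We also find the minimax rate for the average marginal effect in shift-share designs whose shocks are i.i.d. with a smooth density and independent of the response curves.

JEL Classifications: C13, C14, C21.

KEYWORDS: Nonparametric regression, common shocks, factor models, shift-share designs, Schur multipliers

## 1 Introduction

Shocks that hit a whole population do not average out in a cross-section. Andrews (2005) shows that they give least squares a random probability limit. Souza-Rodrigues (2016) studies the nonseparable model

$$Y_i=m(X_i,C(S_i))+\varepsilon_i, \tag{1}$$

where the shock $C$ may be a random function of individual characteristics $S_i$. He shows that the Nadaraya-Watson estimator converges to the conditional mean of $Y_i$ given $X_i$ and the shocks. This limit mixes the effect of $X_i$ with differences in exposure to $C$. In the additive factor model he recovers slopes when the loadings are independent of the regressors. He also notes that a shock which is a function of the regressor cannot be separated from the regression function.

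These results concern particular estimators. They leave open whether some other procedure could recover structural effects under shocks this general. We answer that question when the regressor is itself driven by an observed common shock, $X_i=x(D,S_i)$, as in shift-share designs, spatial exposures and the formula treatments of Borusyak and Hull (2023). We take $x$, the law of $S_i$ and a dominating measure for $D$ as known. Otherwise the law of $D$ is arbitrary. The response curves $m(\cdot,C(s))$ may depend on $s$ in any square-integrable way.

The obstacle to estimation turns out to be algebraic. Call $\sum_jf_j(D)\lambda_j(S_i)$ a factor model if both the factors and the loadings are square-summable. The *degree* of the regressor is the least degree of a monic polynomial equation, with factor models as coefficients, that the regressor satisfies locally. Our main result, Theorem 1, concerns a bounded scalar regressor and polynomial or analytic response curves. It says that a linear average of the curves is estimable if and only if, wherever the degree is finite, it uses them only at the roots of the minimal equation.

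The two extremes are very different. At degree one, which includes every finite factor model, only averages of realized outcomes are estimable. The kernel estimator's failure to find structural effects is then shared by every estimator. At infinite degree, one cross-section recovers the entire family of response curves in mean square. This can happen in shift-share designs in which some sectors never become small.

Two further theorems dispense with analyticity. Theorem 2 gives the exact overlap condition for average counterfactual outcomes and for the average effect of a binary treatment. Theorem 3 gives, up to constants, the finite-sample minimax error for the average marginal effect in shift-share designs with i.i.d. shocks that have a smooth density.

The closest estimability results are in spatial statistics. Datta and Stein (2025) find a smoothness threshold for a constant slope between Gaussian fields. Huang (2026) gives a Cameron–Martin criterion in spectral models, with extensions to nonlinear effects and non-Gaussian residuals. We need no spatial or spectral structure, allow each individual a separate curve, and describe all estimable linear averages. They allow forms of confounding that our Assumption 2 excludes, so the models are not nested.

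In the design-based literature, Adão, Kolesár and Morales (2019) and Borusyak, Hull and Jaravel (2022) obtain consistency as sector sizes vanish. Harshaw, Sävje and Wang (2022) characterize unbiased estimation by a positivity condition, whereas our question is consistency from one draw of the shock. Borusyak, Hull and Munro (2026) show, for a constant slope, that whitening minimizes the worst-case approximate variance among recentered instruments. Their optimal value depends on a nuclear norm. Theorem 3 builds on that idea, and treats heterogeneous nonlinear responses and all estimators.

Our factor models are the local Schur multipliers of Shulman, Todorov and Turowska (2011, Theorem 3.6), from whom we borrow localization to product sets. The duality argument follows the tradition of minimax linear estimation (Donoho (1994)). The algebraic step adapts the classical proof of the Weierstrass preparation theorem. To our knowledge, the degree and its statistical meaning are new.

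Section 2 sets up the model and defines the degree. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Regression Model and the Degree of the Regressor

Let $(\mathcal D,\pi)$ and $(\mathcal S,P)$ be standard Borel probability spaces. Let $x:\mathcal D\times\mathcal S\to\mathcal X$ be Borel, where $\mathcal X$ is a nondegenerate compact interval. The triple $(x,\pi,P)$ is the *design* and is known. We observe $D$ and $\{Y_i,S_i:i\le n\}$, where (1) holds with $X_i=x(D,S_i)$. Statements about almost every $(d,s)$ refer to $\pi\otimes P$.

The response curve of type $s$ is $\mu(t,s)=m(t,C(s))$. Curves belong to a separable Hilbert space $\mathcal F$ of continuous real functions on $\mathcal X$, with $\sup|g|\le c\|g\|$ for all $g\in\mathcal F$. Let $k_t\in\mathcal F$ represent evaluation at $t$, and put $\mathcal H=L_2(P;\mathcal F)$.

**Data Generation.** We impose two assumptions.

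**Assumption 1** *Given $\sigma(C,D)$, the pairs $(S_i,\varepsilon_i)$ are i.i.d. and $S_i\sim P$. Moreover, $E[\varepsilon_i|S_i,C,D]=0$ and $E[\varepsilon_i^2|C,D]<\infty$ almost surely.*

**Assumption 2** *(i) $\mu$ is a random element of $\mathcal H$. (ii) The joint law of $(\mu,D)$ is absolutely continuous with respect to $\mathrm{law}(\mu)\otimes\pi$.*

Assumption 2(i) requires no continuity in $s$ and no factor structure. Assumption 2(ii) holds whenever $D$ has a conditional density given $C$ with respect to $\pi$. That density need not be known, and the two sets of shocks may be correlated.

For a bounded Borel map $L:\mathcal D\times\mathcal S\to\mathcal F$, consider

$$\tau_L=\int\langle L(D,s),\mu(\cdot,s)\rangle\,dP(s). \tag{2}$$

Examples are the average counterfactual outcome $\int\mu(t,s)dP(s)$ and, when differentiation is bounded on $\mathcal F$, the average marginal effect $\int\partial_t\mu(x(D,s),s)dP(s)$. These are effects under the realized shocks. In the additive model $m=m_1(t)+C(s)$, contrasts of counterfactual outcomes equal $m_1(t)-m_1(t')$ and do not involve the shocks.

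We call $\tau_L$ *estimable* if some sequence of estimators satisfies $\hat\tau_n-\tau_L\to0$ in probability for every $(m,C,D,\varepsilon)$ obeying Assumptions 1 and 2.

### 2.1 The Minimal Equation

A *block* is a Borel set $A\times B\subset\mathcal D\times\mathcal S$ of positive measure. It pairs an aggregate event with a group of individuals. A *factor model* on a block is a function

$$y(d,s)=\sum_{j\ge1}f_j(d)\lambda_j(s),\qquad f:A\to\ell_2,\quad\lambda:B\to\ell_2\ \text{ Borel}.$$

Direct sums and tensor products show that factor models form a ring.

**Definition 1** *An equation of degree $q\ge1$ on a block is a polynomial*

$$p(t;d,s)=t^q+y_1(d,s)t^{q-1}+\dots+y_q(d,s) \tag{3}$$

*whose coefficients are factor models and which satisfies $p(x(d,s);d,s)=0$ almost everywhere on the block. Let $E_q$ be a countable union of blocks carrying such equations that contains every such block up to a null set. The degree of the regressor is $\deg(d,s)=\min\{q:(d,s)\in E_q\}$, with $\min\emptyset=\infty$.*

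A countable union of maximal measure serves as $E_q$.

**Lemma 1** *Almost everywhere on $\{\deg<\infty\}$ there is a monic polynomial $p_*(\cdot;d,s)$ of degree $\deg(d,s)$, with $x(d,s)$ as a root, such that:*

*(a) $p_*$ divides every equation, almost everywhere on the block carrying it.*

*(b) If $x$ takes values in a compact interval $I\subset\mathcal X$ on a block, then all complex roots of $p_*$ lie in $I$ at almost every point of that block with finite degree.*

In particular, the roots of $p_*$ lie in $\mathcal X$.

**Example 1** The degree is one if $X_i$ follows a finite factor model. It is also one if all the functions $x(d,\cdot)$ belong to one separable reproducing kernel Hilbert space, such as a Sobolev space of order above $d_s/2$ on $[0,1]^{d_s}$. To see this, expand $x(d,\cdot)$ in an orthonormal basis.

Both summability requirements matter. The $L_2$ expansion in Example 1 of Souza-Rodrigues (2016) has square-summable factors only. The expansion in Robinson (2011) has square-summable loadings only. Neither need be a factor model in our sense.

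## 3 Regression Estimator

For a bounded Borel function $z$ on $\mathcal D\times\mathcal S$, define the worst-case squared bias

$$b(z)=\sup_{\|g\|_{\mathcal H}\le1}\int\Big[\int\big\{z(d,s)g(x(d,s),s)-\langle L(d,s),g(\cdot,s)\rangle\big\}dP(s)\Big]^2d\pi(d).$$

Let $z_n$ minimize the convex criterion $b(z)+\|z\|_\infty^2/n$ to within $1/n$, and set

$$\hat\tau_n=\frac1n\sum_{i=1}^nz_n(D,S_i)Y_i. \tag{4}$$

A *relation* is a function

$$F(t;d,s)=\sum_{j\ge1}\eta_j(d)\varphi_j(t,s),\qquad \eta:\mathcal D\to\ell_2\text{ Borel},\quad\sum_j\|\varphi_j\|_{\mathcal H}^2<\infty,$$

such that $F(x(d,s);d,s)=0$ almost everywhere. The next result holds for every $\mathcal F$.

**Proposition 1** *(i) Suppose $\langle L(d,s),F(\cdot;d,s)\rangle=0$ almost everywhere for every relation $F$. Then (4) is consistent under Assumptions 1 and 2. If $D\sim\pi$ is independent of $C$, its mean squared error tends to zero uniformly over $\|\mu\|_{\mathcal H}\le1$ and $E[\varepsilon_i^2|C,D]\le1$.*

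*(ii) Otherwise $\tau_L$ is not estimable. Indeed, there is a single process, with $\mu$ Gaussian, $D\sim\pi$ independent of $\mu$, and $\varepsilon_i=0$, under which no estimator is consistent.*

So (4) is consistent whenever any estimator is. It remains to translate the condition on relations into a property of the regressor.

### 3.1 Polynomial and Analytic Response Curves

**Condition 1** *(i) The elements of $\mathcal F$ extend holomorphically to a connected open set $U\subset\mathbb C$ containing $\mathcal X$, and $\sup_K|g|\le c_K\|g\|$ for each compact $K\subset U$. (ii) Either $\mathcal F$ is the space of polynomials of degree at most $r$, for some $r\ge1$, or it contains all polynomials as a dense subspace.*

The first case is the random coefficient model. For the second, take $\mathcal X=[-1,1]$ and $R>1$, and let $\mathcal F$ consist of the Chebyshev series whose coefficients satisfy $\sum_jb_j^2R^{2j}<\infty$. Every function analytic near $[-1,1]$ lies in one of these spaces. If $X_i$ takes finitely many values, interpolation shows that polynomial curves place no restriction on the potential outcomes.

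**Theorem 1** *Let Condition 1 hold. Then $\tau_L$ is estimable if and only if, for almost every $(d,s)$ with $\deg(d,s)<\infty$, the functional $\langle L(d,s),\cdot\rangle$ is a linear combination of*

$$g\mapsto g^{(j)}(t),\qquad t\text{ a root of }p_*(\cdot;d,s),\quad0\le j<\text{the multiplicity of }t. \tag{5}$$

*No restriction is placed on $L$ where the degree is infinite.*

There are $\deg(d,s)$ functionals in (5), and they span a space of dimension $\min\{\deg(d,s),\dim\mathcal F\}$. The degree therefore counts the features of the response curves that a cross-section reveals.

**Corollary 1** *Let Condition 1 hold.*

*(i) There is an estimator with $\|\hat\mu_n-\mu\|_{\mathcal H}\to0$ in probability, under every process obeying Assumptions 1 and 2, if and only if $\deg\ge\dim\mathcal F$ almost everywhere.*

*(ii) If $\dim\mathcal F=\infty$, the average marginal effect is estimable if and only if $\deg=\infty$ almost everywhere.*

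*(iii) If $\deg=1$ almost everywhere, the estimable quantities (2) are exactly those of the form $\int w(D,s)\mu(x(D,s),s)dP(s)$.*

*(iv) Suppose $\mathcal D$ and $\mathcal S$ are separable metric spaces and $x$ is continuous. Then $\deg=\infty$ almost everywhere if and only if $x$ does not agree almost everywhere with a factor model on any block.*

By (i) and (ii), in an infinite-dimensional analytic model, the average marginal effect is estimable only when the entire structural function is. The averages in (iii) include the population numerator of the Nadaraya-Watson estimator.

For shift-share designs the criterion is spectral. Write $S_i=(S_{ij})_{j\ge1}$ for the shares and $\Gamma_B=E[S_iS_i'1_B(S_i)]$. Consider the condition

$$\operatorname{tr}\Gamma_B^{1/2}=\infty\quad\text{for every }B\text{ with }P(B)>0. \tag{6}$$

**Corollary 2** *Let $x(d,s)=\sum_js_jd_j$ with $\sum_j|s_j|\le1$. Under $\pi$, let the $d_j\in[-1,1]$ be i.i.d., nondegenerate and centered. Then $\deg=\infty$ almost everywhere if and only if (6) holds. Under Condition 1, $\mu$ is consistently estimable in $\mathcal H$ if (6) holds. If (6) fails, not even the average marginal effect is estimable.*

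### 3.2 Response Curves without Analyticity

Say that the design has *overlap at $t_0$* if there is no block on which $|x-t_0|$ is essentially bounded away from zero.

**Theorem 2** *(i) For any $\mathcal F$, overlap at $t_0\in\mathcal X$ implies that $\int\mu(t_0,s)dP(s)$ is estimable. The converse holds if $\mathcal F$ contains $C^\infty(\mathcal X)$, as Sobolev spaces do.*

*(ii) Let $x$ take values in $\{0,1\}$, with arbitrary square-integrable potential outcomes $\mu(0,\cdot)$ and $\mu(1,\cdot)$. The average treatment effect is estimable if and only if there is no block on which $x$ is almost everywhere constant.*

**Example 2** A scalar shock can suffice, and every finite degree occurs. Let $D$ and $S_i$ be uniform on the circle. Partition the circle into $q$ Borel sets, each of positive measure in every arc. Let $X_i\in\{1,\dots,q\}$ label the set containing $D+S_i$.

For any block, $1_A*1_B$ is continuous and positive on some arc. Hence $x$ takes each value with positive probability on that block. By Theorem 2, all $q$ average potential outcomes are estimable. Theorem 1, applied with $\dim\mathcal F=\infty$, then shows that $1,\dots,q$ are roots of $p_*$. Since $\prod_l(t-l)$ is an equation, the degree is $q$.

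We turn to rates, conditioning on $C$ and on the shares. The following condition is self-contained and allows an unbounded regressor.

**Condition 2** *(i) $X_i=\sum_jS_{ij}D_j$, with fixed $S_i\in\ell_2\setminus\{0\}$. The $D_j$ are i.i.d. with mean zero, variance one and known density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $V''\le\kappa$.*

*(ii) $Y_i=\mu_i(X_i)+\varepsilon_i$, with fixed $\mu_i\in C^1(\mathbb R)$ satisfying $n^{-1}\sum_i\{\mu_i(0)^2+|S_i|^2\sup|\mu_i'|^2\}\le1$.*

*(iii) Given $D$, the $\varepsilon_i$ are centered and uncorrelated, with variances at most one.*

Normal and logistic shocks satisfy (i). The target is $\theta=n^{-1}\sum_i\mu_i'(X_i)$. Let $\mathbf S$ have rows $S_i$, and write $\|\cdot\|_*$ for the sum of singular values. Define the effective sample size

$$N=\min\Big\{\tfrac1n\|\operatorname{diag}(w)\mathbf S\|_*^2:\ \tfrac1n\textstyle\sum_iw_i=1\Big\}.$$

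**Theorem 3** *Let Condition 2 hold.*

*(i) There is a matrix $M$, with finitely many nonzero columns, such that $\sum_jM_{ij}S_{ij}=1$ for all $i$ and $\|M\|_{op}^2\le2n/N$. The estimator $\hat\theta=n^{-1}\sum_iY_i\sum_jM_{ij}V'(D_j)$ satisfies*

$$E(\hat\theta-\theta)^2\le(6\kappa+2)/N.$$

*(ii) For every estimator $\tilde\theta$, some process obeying Condition 2 has*

$$\Pr\big(|\tilde\theta-\theta|\ge N^{-1/2}/20\big)\ge1/4.$$

*(iii) If the $S_i$ are drawn i.i.d. from $P$, with $|S_i|$ bounded above and away from zero, then $N\to\infty$ in probability if and only if (6) holds.*

Thus the threshold of Corollary 2 reappears when the curves have only one derivative.

**Example 3** Let individuals be uniform on $[0,1)$, and let sectors be the dyadic intervals. Each individual has share $\omega_l\propto2^{-\alpha l}$ in the level-$l$ interval containing her, where $\alpha>0$ and $\sum_l\omega_l=1$. The top-level sectors never become small.

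The Gram operator of the shares is $\sum_l\omega_l^22^{-l}\mathbb E_l$, where $\mathbb E_l$ averages over level-$l$ intervals. Its square root $\Lambda$ has eigenvalue of order $2^{-(\alpha+1/2)l}$ on the $l$-th Haar space, whose dimension is of order $2^l$. The Haar projections have kernels with constant diagonal, so

$$P(B)\operatorname{tr}\Lambda\le\|\Lambda1_B\|_*=\operatorname{tr}\Gamma_B^{1/2}\le\operatorname{tr}\Lambda.$$

Hence (6) holds exactly when $\alpha\le1/2$.

Now place one individual in each of the $n=2^k$ level-$k$ intervals. Convexity and symmetry make $w_i=1$ optimal, and $N^{1/2}\asymp\sum_{l\le k}2^{(1/2-\alpha)l}$. Under Condition 2, the minimax error has order $n^{\alpha-1/2}$ for $\alpha<1/2$ and $1/\log n$ for $\alpha=1/2$. It does not vanish for $\alpha>1/2$.

## 4 Conclusion

When shocks to the outcome are unrestricted, what a cross-section reveals depends on how far the regressor is from a factor model. For a known design, a bounded scalar regressor and polynomial or analytic responses, the degree measures this exactly.

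Several questions remain. For marginal effects of nonanalytic curves in general designs, we have only the implicit criterion of Proposition 1. Our rates cover shift-share designs only. We have not treated vector regressors or distribution theory.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

*Part (i).* We first show that $\inf_zb(z)=0$. Define $\rho_z(d)\in\mathcal H$ by

$$\rho_z(d)(s)=z(d,s)k_{x(d,s)}-L(d,s).$$

The operator $R_z=\int\rho_z(d)\otimes\rho_z(d)\,d\pi(d)$ is positive and trace class, and $b(z)=\|R_z\|_{op}$.

Let $\mathcal K$ be the set of positive operators on $\mathcal H$ with trace at most one. It is convex and weakly compact in the space of Hilbert–Schmidt operators. The function $\operatorname{tr}(KR_z)$ is linear and weakly continuous in $K$, and convex in $z$.

We use the minimax theorem of Fan (1953). It allows the maximum over a compact convex set to be exchanged with the infimum over a convex set, provided the function is concave and upper semicontinuous in the first variable and convex in the second. This gives

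$$\inf_zb(z)=\max_{K\in\mathcal K}\inf_z\operatorname{tr}(KR_z).$$

Fix $K=\sum_j\varphi_j\otimes\varphi_j$, with $\sum_j\|\varphi_j\|^2_{\mathcal H}\le1$. Then $\operatorname{tr}(KR_z)=\|Tz-\beta\|^2$ in $L_2(\pi;\ell_2)$, where

$$(Tz)_j(d)=\int z(d,s)\varphi_j(x(d,s),s)dP(s),\qquad\beta_j(d)=\int\langle L(d,s),\varphi_j(\cdot,s)\rangle dP(s).$$

Let $\eta\in L_2(\pi;\ell_2)$ be orthogonal to every $Tz$, and put $F=\sum_j\eta_j\varphi_j$. Fubini's theorem gives

$$\iint z(d,s)F(x(d,s);d,s)\,dP\,d\pi=0$$

for every bounded $z$. So $F$ is a relation, and by hypothesis $\langle\eta,\beta\rangle=\iint\langle L,F\rangle\,dP\,d\pi=0$. Therefore $\beta$ lies in the closure of the range of $T$, and the inner infimum is zero.

It follows that $b(z_n)\to0$ and $\|z_n\|_\infty^2/n\to0$. Given $(C,D)$, the error $\hat\tau_n-\tau_L$ has mean $\langle\rho_{z_n}(D),\mu\rangle_{\mathcal H}$ and variance at most

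$$n^{-1}\|z_n\|_\infty^2\big(c^2\|\mu\|_{\mathcal H}^2+E[\varepsilon_i^2|C,D]\big)\to0.$$

Under $\mathrm{law}(\mu)\otimes\pi$, the mean has second moment, given $\mu$, at most $b(z_n)\|\mu\|_{\mathcal H}^2$. It therefore tends to zero in probability under that law, and hence under any law absolutely continuous with respect to it. The same bounds give the uniform statement.

*Part (ii).* Let $F$ be a relation with $\langle L,F\rangle\ne0$ on a set of positive measure. For some $B$ in a countable algebra generating the Borel sets of $\mathcal S$, the function

$$\Delta(d)=\int_B\langle L(d,s),F(\cdot;d,s)\rangle dP(s)$$

is nonzero on a set $A$ with $\pi(A)>0$. Replace each $\varphi_j$ by $1_B\varphi_j$, which leaves $F$ a relation.

Take $D\sim\pi$, $\varepsilon_i=0$ and $\mu=\sum_jG_j\varphi_j$, where the $G_j$ are independent standard normal variables, independent of $D$. This is an instance of (1), with $C(s)=\mu(\cdot,s)$ and $m(t,g)=g(t)$.

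On $\{D\in A\}$, put $\zeta=\sum_jG_j\eta_j(D)/|\eta(D)|$ and $\delta=\Delta(D)/|\eta(D)|\neq0$. Given $D$ and $S_1,\dots,S_n$, the variables $Y_i$, $\tau_L$ and $\zeta$ are jointly normal. Here $\zeta$ is standard normal, and almost surely

$$\operatorname{Cov}(Y_i,\zeta)=F(X_i;D,S_i)/|\eta(D)|=0,\qquad\operatorname{Cov}(\tau_L,\zeta)=\delta.$$

So $\zeta$ is conditionally independent of $(Y_1,\dots,Y_n,\tau_L-\delta\zeta)$. For any estimator, the conditional probability of $|\hat\tau_n-\tau_L|\le|\delta|$ is then at most $\Pr(|\zeta|\le1)<0.7$. Consequently

$$\Pr(D\in A,\ |\hat\tau_n-\tau_L|>|\delta|)\ge0.3\,\pi(A)$$

for every $n$, which rules out consistency. ∎

### A.2 From Relations to Equations

**Lemma 2** *Let $\mathcal G$ be a separable Hilbert space of real functions on $\mathcal X$ satisfying Condition 1(i). On a block $A\times B$, let $F(t;d,s)=\sum_j\eta_j(d)\varphi_j(t,s)$, where $\eta:A\to\ell_2$ and $\varphi:B\to\ell_2(\mathcal G)$ are Borel. Suppose that $x$ takes values in a compact interval $I\subset\mathcal X$ and that $F(x(d,s);d,s)=0$, almost everywhere on the block.*

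*Then there are countably many sub-blocks, each carrying an equation, with the following property. Almost every $(d,s)\in A\times B$ with $F(\cdot;d,s)\not\equiv0$ lies in one of them whose equation $Q$ satisfies*

$$Q(t;d,s)=\prod_l(t-t_l),$$

*where the $t_l$ are the zeros of $F(\cdot;d,s)$ in $I$, with multiplicity. In particular, $\deg(d,s)$ is at most the number of these zeros.*

*Proof.* For $(u,v)\in\ell_2\times\ell_2(\mathcal G)$, write $F_{u,v}=\sum_ju_jv_j\in\mathcal G$. Fix $(u_0,v_0)$ such that $F_0=F_{u_0,v_0}\not\equiv0$, and let $\nu$ be the number of zeros of $F_0$ in $I$.

Choose $h>0$ so that the closed complex $h$-neighborhood of $I$ lies in $U$ and contains no other zeros of $F_0$. Let $\gamma$ be its boundary. Let $O$ and $O'$ be the open balls of radius $\epsilon$ about $u_0$ and $v_0$.

Let $\mathfrak A$ be the set of functions $y(u,v)=\sum_jf_j(u)\lambda_j(v)$ on $O\times O'$, where $f$ and $\lambda$ are bounded Borel maps into complex $\ell_2$. Define $\|y\|$ as the infimum of $\sup|f|\sup|\lambda|$ over such representations. This dominates the supremum norm, and tensor products show that it is submultiplicative.

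If $\sum_k\|y_k\|<\infty$, choose nearly optimal representations, rescale each so that the two suprema agree, and take their direct sum. This shows that $\sum_ky_k\in\mathfrak A$, with norm at most $\sum_k\|y_k\|$. Thus $\mathfrak A$ is a commutative unital Banach algebra.

For $t\in\gamma$, regard $(u,v)\mapsto F_{u,v}(t)$ as an element $\mathsf F(t)$ of $\mathfrak A$, and define $\mathsf F'(t)$ likewise. By Cauchy's estimates, both are continuous in $t$. The identity

$$F_{u,v}(t)-F_0(t)=\sum_j(u_j-u_{0j})v_j(t)+\sum_ju_{0j}\{v_j(t)-v_{0j}(t)\}$$

gives $\|\mathsf F(t)-F_0(t)\|\le c_\gamma\epsilon(|u_0|+\|v_0\|+\epsilon)$. Choose $\epsilon$ so that this is less than $\frac12\min_\gamma|F_0|$. The Neumann series then shows that $\mathsf F(t)$ is invertible in $\mathfrak A$. Therefore

$$\sigma_k=\frac1{2\pi i}\oint_\gamma t^k\,\mathsf F'(t)\mathsf F(t)^{-1}dt\in\mathfrak A,\qquad k\ge1.$$

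By Rouché's theorem, $F_{u,v}$ has exactly $\nu$ zeros inside $\gamma$ for each $(u,v)\in O\times O'$. By the residue theorem, $\sigma_k(u,v)$ is their $k$-th power sum. Newton's identities now show that the monic polynomial $Q$ with these zeros has coefficients in $\mathfrak A$. The coefficients are real, because nonreal zeros occur in conjugate pairs. Taking real parts represents them with real factors and loadings.

For each $\nu$, let $Z_\nu$ be the set of $(u,v)$ for which $F_{u,v}\not\equiv0$ has exactly $\nu$ zeros in $I$. By separability, countably many of the neighborhoods $O\times O'$ constructed at points of $Z_\nu$ cover $Z_\nu$. At a point of $Z_\nu$ in such a neighborhood, the zeros inside $\gamma$ are precisely the zeros in $I$.

Pull these neighborhoods back by $(\eta,\varphi)$ and discard the product sets of measure zero. On each remaining set, $x$ is almost everywhere a zero of $F$ inside $\gamma$. Hence $\nu\ge1$ and $Q$ is an equation there. ∎

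*Proof of Lemma 1.* Let $p$ and $Q$ be equations on a common block, with $p$ of degree $q$. Divide $Q$ by $p$. Since $p$ is monic, the remainder has factor models as coefficients. It has degree less than $q$ and vanishes at $x$ almost everywhere.

Apply Lemma 2 to the remainder, with $\mathcal G$ a space of polynomials and $I=\mathcal X$. Almost everywhere that the remainder is not the zero polynomial, $\deg<q$. So $p$ divides $Q$ almost everywhere on the part of the block where $\deg=q$.

In particular, two equations of degree $q$ agree almost everywhere on the part of their common domain where $\deg=q$. Countably many blocks with such equations cover $\{\deg=q\}$. This defines $p_*$ and proves (a).

For (b), intersect the given block with each of these covering blocks, and apply Lemma 2 to $p$ with the interval $I$. At almost every point of degree $q$, the polynomial $p$ has at least $q$ zeros in $I$. These are all of its zeros. ∎

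### A.3 Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Suppose that $L$ has the stated form, and let $F$ be a relation. Where $F(\cdot;d,s)\equiv0$, we have $\langle L,F\rangle=0$.

Almost everywhere else, Lemma 2 with $I=\mathcal X$ gives $\deg<\infty$. Lemma 1(a) then shows that $p_*$ divides the polynomial formed from the zeros of $F$ in $\mathcal X$. Every functional in (5) therefore annihilates $F$, and again $\langle L,F\rangle=0$. Proposition 1(i) applies.

Conversely, suppose that $\tau_L$ is estimable, and fix $q$. Up to a null set, cover $\{\deg=q\}$ by countably many blocks carrying equations $p$ of degree $q$. By subdividing, we may assume that the factors and loadings are bounded on each block.

Whenever $\mathcal F$ contains the polynomials of degree $j+q$, the function $1_{A\times B}\,t^jp(t;d,s)$ is a relation. By Proposition 1(ii), for almost every point of degree $q$, $L(d,s)$ annihilates every polynomial multiple of $p_*$ that lies in $\mathcal F$.

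Fix such a point. Let $Hg$ be the polynomial of degree less than $q$ that agrees with $g$ on the functionals (5). By Condition 1, $H$ maps $\mathcal F$ continuously into itself. It is the identity if $\dim\mathcal F\le q$.

For a polynomial $g\in\mathcal F$, the difference $g-Hg$ is a multiple of $p_*$, so $\langle L,g\rangle=\langle L,Hg\rangle$. By density this holds for all $g\in\mathcal F$. The right side is a linear combination of the functionals (5). ∎

*Proof of Corollary 1.* (i) If $\deg\ge\dim\mathcal F$ almost everywhere, every $L$ satisfies Theorem 1. Take an orthonormal basis $(e_l)$ of $\mathcal H$ consisting of bounded functions. Let $\hat\tau_{l,n}$ be the estimator (4) of $\langle e_l,\mu\rangle_{\mathcal H}$.

Let $k_n$ increase to $\dim\mathcal H$ so slowly that the sum over $l\le k_n$ of the criteria $b(z_n)+\|z_n\|_\infty^2/n$ tends to zero. Summing the bounds in Section A.1 gives

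$$\sum_{l\le k_n}\big(\hat\tau_{l,n}-\langle e_l,\mu\rangle_{\mathcal H}\big)^2\to0$$

in probability. So $\hat\mu_n=\sum_{l\le k_n}\hat\tau_{l,n}e_l$ is consistent.

Conversely, a consistent $\hat\mu_n$ makes every $\tau_L$ estimable. Apply Theorem 1 to constant maps $L$ from a countable dense subset of $\mathcal F$. The functionals (5) must then span the dual of $\mathcal F$ almost everywhere on $\{\deg<\infty\}$.

(ii) Sufficiency is immediate. Suppose the average marginal effect is estimable and $\{\deg<\infty\}$ is not null. The functionals (5) annihilate $p_*\in\mathcal F$, so Theorem 1 gives $p_*'(x)=0$ almost everywhere on that set.

Let $q$ be the least integer for which $E_q$ is not null. On a block carrying an equation $p$ of degree $q$, we have $p=p_*$ almost everywhere. If $q=1$, then $p'=1$, a contradiction. If $q>1$, then $p'/q$ is an equation of degree $q-1$, also a contradiction.

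(iii) Here $p_*(t)=t-x$, so this is Theorem 1.

(iv) Apply Lemma 1(b) to products of sets from countable bases of the two topologies. Almost every point lies in no null product of this kind. By continuity, all roots of $p_*$ equal $x(d,s)$ almost everywhere on $\{\deg<\infty\}$.

If that set is not null, take a block carrying an equation (3) of the least degree $q$. There $p=(t-x)^q$ almost everywhere, so $x=-y_1/q$ is a factor model. The converse is clear. ∎

*Proof of Corollary 2.* Let $\sigma^2=Ed_j^2$, and define $\Phi:\ell_2\to L_2(\pi)$ by $\Phi a=\sum_ja_jd_j$. Then $\Phi/\sigma$ is an isometry.

Suppose $\operatorname{tr}\Gamma_B^{1/2}<\infty$ and $P(B)>0$. Let $a_l^2$ be the positive eigenvalues of $\Gamma_B$, with eigenvectors $v_l$. Put

$$f_l=a_l^{1/2}\Phi v_l,\qquad\lambda_l(s)=a_l^{-1/2}\,v_l\cdot s.$$

Then $E|f|^2=\sigma^2\sum_la_l$ and $E[|\lambda|^21_B]=\sum_la_l$ are finite, and $x=\sum_lf_l\lambda_l$ almost everywhere on $\mathcal D\times B$. So the degree is one there. Under Condition 1, a derivative is not a multiple of an evaluation. By Theorem 1, the average marginal effect is not estimable.

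Now suppose $\{\deg<\infty\}$ is not null. The map $x$ is continuous on $[-1,1]^{\mathbb N}$ times the unit ball of $\ell_1$. By the proof of Corollary 1(iv), it is a factor model on some block $A\times B$. We may take its factors and loadings to be bounded.

The integral operator with kernel $1_Ax1_B$ is then a product of two Hilbert–Schmidt operators, and so is trace class. It equals $1_A\Phi T$, where $Th=E[h(S_i)1_B(S_i)S_i]$ and $TT^*=\Gamma_B$.

The operator $\Phi^*1_A\Phi$ has entries $E[1_Ad_jd_l]$. As in Zygmund's classical argument for Rademacher series, apply Bessel's inequality to the orthogonal systems $\{d_jd_l\}_{j<l}$ and $\{d_j^2-\sigma^2\}_j$. It shows that $\Phi^*1_A\Phi-\sigma^2\pi(A)\,\mathrm{Id}$ is Hilbert–Schmidt.

Hence $\Phi^*1_A\Phi$ is invertible up to a finite-rank operator. Since $\Phi^*1_A\Phi T$ is trace class, so is $T$. Thus $\operatorname{tr}\Gamma_B^{1/2}<\infty$ and (6) fails. Finally, when (6) holds, Corollary 1(i) gives the estimability of $\mu$. ∎

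### A.4 Proof of Theorem 2

(i) Suppose a relation has $F(t_0;d,s)\ne0$ on a set of positive measure. The map $(t,u,v)\mapsto\sum_ju_jv_j(t)$ is jointly continuous on $\mathcal X\times\ell_2\times\ell_2(\mathcal F)$. By separability, there are a block and an $h>0$ such that $F(t;d,s)\ne0$ on the block whenever $|t-t_0|<h$.

Since $F$ vanishes at $x$, we have $|x-t_0|\ge h$ almost everywhere on the block, and overlap fails. Under overlap, therefore, Proposition 1(i) applies with $L=k_{t_0}$.

Conversely, suppose $|x-t_0|\ge h$ almost everywhere on $A\times B$. Choose a smooth $g$ with $g(t_0)=1$ that vanishes for $|t-t_0|\ge h$. Then $1_{A\times B}\,g(t)$ is a relation that does not vanish at $t_0$, and Proposition 1(ii) applies.

(ii) Take $\mathcal F$ to be the affine functions on $[0,1]$. If $x$ is constant on no block, there is overlap at both $0$ and $1$, and part (i) applies. If $x=t_1$ almost everywhere on $A\times B$, then $F=1_{A\times B}(t-t_1)$ is a relation with $F(1)-F(0)=1$ on that block. ∎

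### A.5 Proof of Theorem 3

*Part (i).* Let $\mathbf S_J$ consist of the first $J$ columns of $\mathbf S$, with $J$ large enough that no row vanishes. Consider the linear functional $\operatorname{diag}(w)\mathbf S_J\mapsto\sum_iw_i$. By the Hahn–Banach theorem and the duality of the nuclear and operator norms, it is represented by an $n\times J$ matrix $M$ with

$$\sum_jM_{ij}S_{ij}=1,\qquad\|M\|_{op}=\max_{w\ne0}\frac{|\sum_iw_i|}{\|\operatorname{diag}(w)\mathbf S_J\|_*}.$$

The denominator converges uniformly on $|w|=1$ as $J\to\infty$. So $\|M\|_{op}^2\to n/N$, and a large $J$ gives the required matrix.

We use a standard second-order form of Stein's identity (see Stein (1981) for the normal case). For $u\in C_c^\infty(\mathbb R^J;\mathbb R^J)$, put $\delta u=\sum_j\{V'(D_j)u_j-\partial_ju_j\}$. Integration by parts gives $E[g\,\delta u]=E[u\cdot\nabla g]$. Also $\partial_l\delta u=V''(D_l)u_l+\delta(\partial_lu)$. Hence

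$$E(\delta u)^2=E\sum_lV''(D_l)u_l^2+E\sum_{j,l}\partial_lu_j\,\partial_ju_l\le\kappa E|u|^2+E\|\nabla u\|_{HS}^2. \tag{7}$$

By mollification, truncation and Fatou's lemma, the inequality extends to $C^1$ functions with bounded gradient.

Condition on $(D_j)_{j>J}$ and take $u_j=\sum_iM_{ij}\mu_i(X_i)$. Then $\sum_j\partial_ju_j=n\theta$, so

$$n(\hat\theta-\theta)=\delta u+\sum_i\varepsilon_i\sum_jM_{ij}V'(D_j).$$

The two terms are orthogonal. Condition 2(ii) gives $E|u|^2\le2n\|M\|_{op}^2$ and $\|\nabla u\|_{HS}^2\le n\|M\|_{op}^2$. Applying (7) to constant vectors bounds the second moment of the last term by $\kappa\|M\|_{HS}^2\le\kappa n\|M\|_{op}^2$. Altogether,

$$E(\hat\theta-\theta)^2\le(3\kappa+1)\|M\|_{op}^2/n\le(6\kappa+2)/N.$$

*Part (ii).* Let $w$ attain $N$. Write the singular value decomposition $\operatorname{diag}(w)\mathbf S=\sum_la_le_lv_l'$, with $a_l>0$, and put $a=\sum_la_l=\sqrt{nN}$. Let $h=N^{-1/2}/10$. For $\beta\in\{0,h\}$, take $\varepsilon_i=0$ and

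$$\mu_i(t)=\beta w_it+\xi_i,\qquad\xi=\Big(\frac n{20a}\Big)^{1/2}\sum_la_l^{1/2}G_le_l,$$

where the $G_l$ are independent standard normal variables, independent of $D$. Then $\theta=\beta$.

We have $n^{-1}h^2\sum_iw_i^2|S_i|^2\le h^2a^2/n=0.01$ and $E|\xi|^2=n/20$. So Condition 2(ii) holds on the event $|\xi|^2\le n/2$, which has probability at least $0.9$.

The Kullback–Leibler divergence between the two laws of $(D,Y)$ is

$$\frac{10a}n\,h^2\,E\sum_la_l(v_l\cdot D)^2=0.1.$$

By Pinsker's inequality, their total variation distance is below $0.23$. Under one of the two laws, therefore, $|\tilde\theta-\theta|\ge h/2$ with probability above $0.38$. Removing the event $|\xi|^2>n/2$ leaves probability above $1/4$. Some fixed admissible $\xi$ then gives the claim.

*Part (iii).* Suppose (6) fails for $B$, and take $w_i$ proportional to $1_B(S_i)$. If $(v_l)$ is an eigenbasis of $\Gamma_B$, then

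$$E\|\operatorname{diag}(1_B(S_i))\mathbf S\|_*\le\sum_lE|\operatorname{diag}(1_B(S_i))\mathbf Sv_l|\le\sqrt n\operatorname{tr}\Gamma_B^{1/2}.$$

So $N=O_p(1)$.

Now suppose (6) holds, and fix $\epsilon>0$. Consider the maps $g\in L_2(P;\ell_2)$ that have finitely many nonzero coordinates and satisfy $\|Egg'\|_{op}\le\epsilon^2$. The functions $s\mapsto g(s)\cdot s$ form a convex subset of $L_2(P)$.

By nuclear norm duality, the support function of this set at $w\in L_2(P)$ is

$$\epsilon\operatorname{tr}\big(E[w(S_i)^2S_iS_i']\big)^{1/2}.$$

For $w\ne0$ this is infinite by (6), because $w^2$ dominates a positive multiple of some $1_B$ with $P(B)>0$. The set is therefore dense in $L_2(P)$. Choose $g$ in it with $E[(1-g(S_i)\cdot S_i)^2/|S_i|^2]\le\epsilon^2$, and let $M$ have rows $g(S_i)$.

For any weights with mean one, the Cauchy–Schwarz inequality and $\|\cdot\|_{HS}\le\|\cdot\|_*$ give

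$$n=\sum_iw_i\,g(S_i)\cdot S_i+\sum_iw_i\{1-g(S_i)\cdot S_i\}\le\|\operatorname{diag}(w)\mathbf S\|_*\Big[\|M\|_{op}+\Big(\sum_i\frac{\{1-g(S_i)\cdot S_i\}^2}{|S_i|^2}\Big)^{1/2}\Big].$$

By the law of large numbers, the bracket is at most $\sqrt n\,(2\epsilon+o_p(1))$. Hence $N^{-1/2}\le2\epsilon+o_p(1)$. Since $\epsilon$ is arbitrary, $N\to\infty$ in probability. ∎
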